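\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\bfe}[1]{\textbf{\emph{#1}}}
\newcommand{\on}{\mathit{on}}
\newcommand{\off}{\mathit{off}}

\title{Coordination Games without Odd Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a coordination game each node of a graph picks a colour from its own set and is rewarded for agreeing with its neighbours. We characterize the undirected graphs with colour sets on which a pure Nash equilibrium exists for all bonuses and all non-negative, possibly asymmetric, weights. The only obstruction is an \emph{odd cycle}: a cycle of nodes with at least two colours each, whose edges can be labelled by colours common to their endpoints so that the label changes an odd number of times. The same condition characterizes the guaranteed existence of strong equilibria, also for non-additive monotone payoffs, and it can be tested in polynomial time. The theorem contains the existence results for two colours, for trees and for stable marriages. When the directions of the edges are prescribed, directed odd cycles are the only obstruction if each node has at most two colours. With three colours per node, deciding whether an equilibrium is guaranteed on a directed graph is coNP-hard.
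\end{abstract}

\section{Introduction}

This paper is about the existence of equilibria in the following games. The players are the nodes of a directed graph and each of them picks a colour from his own set. A player receives a bonus that depends on his colour, plus the weights of the edges that reach him from players of the same colour.

These \emph{coordination games on directed graphs} were introduced by Apt, Simon and Wojtczak \cite{ASW16}. They showed that a pure Nash equilibrium may fail to exist and that deciding its existence is NP-complete. They also proved that a strong equilibrium exists in several cases, among them DAGs and games with two colours, and asked for further classes in which equilibria are guaranteed. Later work \cite{SW16,ASW22} added cycles, chains of cycles and related graphs, under restrictions on the weights or the bonuses. Anshelevich and Sekar \cite{AS14} proved existence for two colours in a closely related model. With symmetric weights a Nash equilibrium always exists, but a strong equilibrium need not \cite{AKRSS17}. Rahn and Sch\"afer \cite{RS15} showed that one then exists on trees and that a single cycle can destroy it.

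These results give sufficient conditions, most of which restrict either the graph or the colours. We give a necessary and sufficient condition, which involves both. Suppose that we know who is adjacent to whom and which colours each player has, but not the bonuses, nor the direction and strength of the influence along each edge. We show that a Nash equilibrium is then guaranteed exactly when there is no cycle along which the shared colour changes an odd number of times. Moreover, whenever a Nash equilibrium is guaranteed, so is a strong equilibrium. This remains true for arbitrary payoffs that depend only on a player's colour and, monotonically, on the set of neighbours who share it. The resulting theorem contains both the two-colour existence theorem of \cite{ASW16} and the existence of stable marriages \cite{GS62}.

The proof starts from Scarf's lemma \cite{Sca67}. The idea of combining this lemma with the integrality of a polytope is classical. It underlies the description of the families of coalitions for which the core is non-empty under all preferences \cite{KW82,LOW92,BGV97}; see also \cite{AF03,BCS25}. That theory does not apply directly here, because three mutually adjacent players with a common colour already violate its integrality condition. We use monotonicity to show that in Scarf's fractional solution the coalitions of each colour are nested. This leads to a different polytope, which is integral when there are no odd cycles. The two steps borrow the familiar techniques of uncrossing and of exchanges along Kempe chains.

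Parity conditions on cycles are known for players with two strategies. In particular, Boolean networks without negative cycles have fixed points, see \cite{Ara08}. Also, all binary games of strategic substitutes on a graph have a pure equilibrium exactly when the graph is bipartite \cite{Nea26}. Such results are proved by relabelling the strategies so that best responses become monotone. Our argument needs no ordering of the strategies and allows any number of them.

\subsection{Plan of the paper and the results}

Section~\ref{sec:prelim} recalls the basic notions and Scarf's lemma. Section~\ref{sec:games} defines the games and the odd cycles. In Section~\ref{sec:strong} we prove the main result, Theorem~\ref{thm:main}, which is the characterization described above. We then turn to graphs whose edge directions are prescribed. There it suffices that no strongly connected component contains an odd cycle. If each node has at most two colours, an equilibrium is guaranteed exactly when there is no directed odd cycle.

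In Section~\ref{sec:complexity} we show that odd cycles can be detected in polynomial time. We also show that with prescribed directions and up to three colours per node, the absence of directed odd cycles no longer suffices, and that it is then coNP-hard to decide whether an equilibrium is guaranteed. Section~\ref{sec:conc} lists open problems.

Our characterizations concern guarantees that hold for all weights and bonuses. They do not subsume the results that rely on unit weights, such as those of \cite{ASW16} for complete graphs and simple cycles. The existence proof does not give a polynomial-time algorithm for finding an equilibrium.

\section{Preliminaries}\label{sec:prelim}

In a finite \bfe{strategic game} each player $i$ has a non-empty finite set of strategies and a real-valued payoff function $p_i$. This function is defined on the \bfe{joint strategies} $s=(s_1,\dots,s_n)$. Let $s\neq s'$ be joint strategies and $K=\{i\mid s_i\neq s'_i\}$. We call $s'$ a \bfe{profitable deviation} of the coalition $K$ from $s$ if $p_i(s')>p_i(s)$ for all $i\in K$. A joint strategy is a \bfe{strong equilibrium} if no coalition has a profitable deviation from it. It is a \bfe{Nash equilibrium} if no single player has one. All equilibria in this paper are pure.

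We write $[\varphi]$ for the truth value, $0$ or $1$, of a statement $\varphi$. Vectors are compared coordinatewise.

We use Scarf's lemma in the following form; see also \cite{AF03} and \cite[Lemma 2.1]{BCS25}.

\begin{theorem}[\cite{Sca67}]\label{thm:scarf}
Let $B$ be a $0/1$ matrix with no zero column. For each row $i$, let $\preceq_i$ be a linear order on the columns $j$ with $B_{ij}=1$. Then there is a vector $\lambda\geq 0$ with $B\lambda\leq\mathbf 1$ that has the following property. For every column $j$ there is a row $i$ such that $B_{ij}=1$, $(B\lambda)_i=1$, and $j\preceq_i k$ for all columns $k$ with $B_{ik}\lambda_k>0$.
\end{theorem}

\section{Coordination games and odd cycles}\label{sec:games}

Let $G=(V,E)$ be a finite directed graph without self loops, and let $N_i=\{j\mid j\to i\in E\}$ be the set of \bfe{neighbours} of $i$. Two nodes are \bfe{adjacent} if at least one of them is a neighbour of the other. We call $G$ \bfe{undirected} if the reverse of each edge is also an edge. A \bfe{colour assignment} $A$ gives each node $i$ a finite non-empty set $A(i)$ of colours. In all our games the players are the nodes and $A(i)$ is the strategy set of $i$. The joint strategies are called \bfe{colourings}.

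A \bfe{coordination game} on $(G,A)$ is given by a non-negative weight $w_{j\to i}$ for each edge and a non-negative integer bonus $\beta(i,c)$ for each node $i$ and colour $c\in A(i)$. Its payoffs are
\[
p_i(s)=\beta(i,s_i)+\sum_{j\in N_i,\ s_j=s_i}w_{j\to i}.
\]
The weights of opposite edges may differ. If $G$ is undirected and they are always equal, we call the weights \bfe{symmetric}. Since weights may be zero, the games on an undirected graph include the games on all its orientations.

More generally, a \bfe{monotone game} on $(G,A)$ has payoffs
\[
p_i(s)=f_i\bigl(s_i,\{j\mid s_j=s_i\}\bigr),
\]
where the real number $f_i(c,X)$ depends only on $c$ and $X\cap N_i$, and $X\subseteq Y$ implies $f_i(c,X)\leq f_i(c,Y)$. Every coordination game is a monotone game.

Call a node $i$ \bfe{flexible} if $|A(i)|\geq 2$. A \bfe{link} is a pair $(\{i,j\},c)$, where $i$ and $j$ are adjacent flexible nodes and $c\in A(i)\cap A(j)$. We call $c$ the colour of the link. The links form an undirected multigraph. A \bfe{cycle of $(G,A)$} is a cycle of this multigraph. So it consists of $k\geq 2$ distinct nodes $i_1,\dots,i_k$ and $k$ distinct links that join them cyclically. A node of the cycle is a \bfe{turn} if its two links in the cycle have different colours.

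A cycle is \bfe{odd} if it has an odd number of turns, whatever its length. Otherwise it is \bfe{even}. It is \bfe{directed} if its nodes can be listed along the cycle so that $i_1\to\dots\to i_k\to i_1$ in $G$. A cycle whose links have at most two colours is even. So an odd cycle has at least three nodes and at least three colours.

\begin{example}
Take a triangle with the colour sets $\{a,b\}$, $\{a,c\}$ and $\{b,c\}$. Its three links have different colours, so they form an odd cycle. This triangle is the central part of the game without a Nash equilibrium given in \cite{ASW16}.
\end{example}

\begin{example}\label{exa:classes}
There is no odd cycle in the following cases.
\begin{enumerate}[(a)]
\item The graph is arbitrary and only two colours are used.
\item The graph is an undirected forest and the colour sets are arbitrary. Here every cycle has just two nodes.
\item The graph is undirected and bipartite, without isolated nodes, and the colours of a node are the undirected edges incident with it. Here every node of a cycle is a turn and every cycle has even length.
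\item Start from (c) and replace each edge $e=\{i,j\}$ by an arbitrary graph of new nodes. Give these nodes the colour set $\{e,e'\}$, where $e'$ is a new colour, and join $i$ and $j$ to any of them. A cycle that stays within one such part has at most two colours. Any other cycle follows a cycle of the original graph. It has a turn at each original node and an even number of turns inside each part.
\end{enumerate}
In case (c), let each node rank its edges. Let $f_i(e,X)$ be a positive number that reflects the rank of $e$ if $X$ contains the other endpoint of $e$, and $0$ otherwise. In a strong equilibrium of this monotone game, the edges chosen by both endpoints form a stable matching.
\end{example}

\section{Strong equilibria}\label{sec:strong}

Our main result is the following.

\begin{theorem}\label{thm:main}
For an undirected graph $G$ and a colour assignment $A$, the following are equivalent.
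\begin{enumerate}[(i)]
\item $(G,A)$ has no odd cycle.
\item Every monotone game on $(G,A)$ has a strong equilibrium.
\item Every coordination game on $(G,A)$ has a Nash equilibrium.
\item Every coordination game on $(G,A)$ with symmetric weights has a strong equilibrium.
\end{enumerate}
\end{theorem}

We prepare the proof with four lemmas. In them $G$ is an arbitrary directed graph, unless stated otherwise.

A \bfe{fractional colouring} $x$ assigns to each node $i$ a probability distribution $x_i$ on $A(i)$. We put $x_i(c)=0$ for $c\notin A(i)$. The \bfe{support} of $x$ is the set of pairs $(i,c)$ with $x_i(c)>0$. We identify colourings with the fractional colourings that take only the values $0$ and $1$.

A colouring $s$ is a \bfe{rounding} of $x$ if for every node $i$, with $c=s_i$,
\begin{itemize}
\item $x_i(c)>0$, and
\item every node $j$ adjacent to $i$ with $x_j(c)\geq x_i(c)$ has $s_j=c$.
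\end{itemize}
The first lemma needs no assumption about cycles.

\begin{lemma}\label{lem:fractional}
Every monotone game has a fractional colouring $x$ such that every rounding of $x$ is a strong equilibrium.
\end{lemma}

\begin{proof}
A \emph{team} is a pair $(c,X)$, where $c$ is a colour and $X$ is a non-empty set of nodes to which $c$ is available. Each node $i$ orders the teams that contain it lexicographically by $(f_i(c,X),|X|)$, preferring larger values. The remaining ties are broken arbitrarily. By monotonicity, for any teams $(c,X)$ and $(c,Y)$,
\begin{equation}\label{eq:larger}
\text{if $i\in X\subsetneq Y$, then $i$ strictly prefers $(c,Y)$ to $(c,X)$.}
\end{equation}

Apply Theorem~\ref{thm:scarf} to the incidence matrix of the nodes and the teams. Let $\lambda$ be the resulting vector, and call a team \emph{used} if its entry in $\lambda$ is positive. Call a team \emph{blocking} if each of its members strictly prefers it to some used team to which he belongs. By Theorem~\ref{thm:scarf} no team is blocking. Define
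\[
x_i(c)=\sum_{X\ni i}\lambda(c,X).
\]
Each node $i$ is the only member of some team. For the column of this team the row given by Theorem~\ref{thm:scarf} must be $i$. Hence $\sum_c x_i(c)=1$, and $x$ is a fractional colouring.

Suppose that $(c,X)$ and $(c,Y)$ are used and that neither of $X$ and $Y$ contains the other. Then $(c,X\cup Y)$ is blocking by \eqref{eq:larger}, which is impossible. So the used teams of each colour form a chain under inclusion. Consequently,
\begin{equation}\label{eq:level}
\text{for every $t\geq 0$, if $X=\{j\mid x_j(c)>t\}$ is non-empty, then $(c,X)$ is used.}
\end{equation}

Let $s$ be a rounding of $x$. For each node $i$ put $X_i=\{j\mid x_j(s_i)\geq x_i(s_i)\}$. Since $x_i(s_i)>0$, the team $(s_i,X_i)$ is used by \eqref{eq:level}, and it contains $i$. All neighbours of $i$ in $X_i$ have the colour $s_i$ in $s$. Therefore
\begin{equation}\label{eq:guarantee}
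p_i(s)\geq f_i(s_i,X_i).
\end{equation}

Suppose that $s'$ is a profitable deviation from $s$. Choose a colour $c$ for which the set $K=\{i\mid s_i\neq c=s'_i\}$ is non-empty. Put
\[
t=\min_{i\in K}x_i(c),\qquad Y=\{j\mid x_j(c)>t\}.
\]
We show that the team $(c,Y\cup K)$ is blocking, which is a contradiction.

First let $i\in Y$. The team $(c,Y)$ is used by \eqref{eq:level}. A node of $K$ that attains the minimum $t$ is not in $Y$. So by \eqref{eq:larger} node $i$ strictly prefers $(c,Y\cup K)$ to $(c,Y)$.

Now let $i\in K$, and let $j$ be a neighbour of $i$ with $s'_j=c$. If $j\notin K$, then $s_j=c\neq s_i$. The definition of a rounding, applied to $j$, then gives $x_j(c)>x_i(c)\geq t$, so $j\in Y$. Hence by monotonicity and \eqref{eq:guarantee},
\[
f_i(c,Y\cup K)\geq p_i(s')>p_i(s)\geq f_i(s_i,X_i).
\]
So $i$ strictly prefers $(c,Y\cup K)$ to the used team $(s_i,X_i)$.
\end{proof}

A fractional colouring need not have a rounding. The next two lemmas show that only odd cycles can prevent this. Call a link $(\{i,j\},c)$ \bfe{balanced} in a fractional colouring $y$ if $y_i(c)=y_j(c)$. For a set $F$ of links, let $Q(F)$ be the polytope of the fractional colourings in which all links of $F$ are balanced.

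\begin{lemma}\label{lem:exchange}
If $(G,A)$ has no odd cycle, then for every set $F$ of links every vertex of $Q(F)$ is a colouring.
\end{lemma}

\begin{proof}
We use induction on $|F|$. The polytope $Q(\emptyset)$ is a product of simplices, so the claim holds for it.

Let $y$ be a vertex of $Q(F)$ and let $e=(\{i,j\},c)\in F$. It suffices to find a colouring $r\in Q(F)$ whose support is contained in that of $y$. Indeed, then $y\pm\varepsilon(r-y)\in Q(F)$ for small $\varepsilon>0$, so $y=r$.

By the induction hypothesis $y$ is a convex combination, with positive coefficients, of colourings from $Q(F\setminus\{e\})$. Their supports are contained in that of $y$. If $e$ is balanced in one of them, we are done. Otherwise, since $y_i(c)=y_j(c)$, they include colourings $s$ and $t$ with
\[
s_i=c\neq s_j,\qquad t_i\neq c=t_j.
\]
Let $D=\{v\mid s_v\neq t_v\}$. Note that $i,j\in D$. Call a link $(\{u,v\},d)\in F\setminus\{e\}$ \emph{active} if $u,v\in D$ and either $s_u=s_v=d$ or $t_u=t_v=d$. Let $C\subseteq D$ be the set of nodes reachable from $i$ by active links.

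We claim that $j\notin C$. Otherwise a simple path of active links from $i$ to $j$ forms a cycle together with $e$. At each node $v$ of this cycle, each of its two links has the colour $s_v$ or $t_v$. Mark that end of the link by $s$ or $t$ accordingly. Since $s_v\neq t_v$, the node $v$ is a turn exactly when its two marks differ. The two ends of an active link have the same mark, while the two ends of $e$ have different marks. Around the whole cycle the mark changes an even number of times. One change occurs within $e$ and the others occur at the turns. So the cycle is odd, a contradiction.

Let $r$ agree with $s$ on $C$ and with $t$ outside $C$. Its support is contained in that of $y$, and $r_i=r_j=c$, so $e$ is balanced in $r$. The links of $F\setminus\{e\}$ with both ends in $C$, or both outside $C$, are balanced in $r$ as well.

It remains to consider a link $(\{u,v\},d)\in F\setminus\{e\}$ with $u\in C$ and $v\notin C$. It is balanced in $s$ and in $t$. If $s_u=d$, then $s_v=d$ and $t_u\neq d$, hence $t_v\neq d$. The link would then be active, contrary to $v\notin C$. So $s_u\neq d$. Symmetrically $t_u\neq d$, and hence $t_v\neq d$. Thus neither $r_u$ nor $r_v$ equals $d$, and the link is balanced in $r$.
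\end{proof}

\begin{lemma}\label{lem:rounding}
If $(G,A)$ has no odd cycle, then every fractional colouring has a rounding.
\end{lemma}

\begin{proof}
Given $x$, let $P$ be the polytope of the fractional colourings $y$ such that
\begin{itemize}
\item the support of $y$ is contained in that of $x$, and
\item $y_i(c)\leq y_j(c)$ whenever $(\{i,j\},c)$ is a link and $x_i(c)\leq x_j(c)$.
\end{itemize}
Since $x\in P$, this polytope has a vertex $y$. Let $F$ be the set of links that are balanced in $y$. By Lemma~\ref{lem:exchange}, $y$ is a convex combination of colourings from $Q(F)$. Let $s$ be one of them with a positive coefficient. Every constraint of $P$ that holds with equality at $y$ also holds with equality at $s$. A vertex is determined by these equalities, so $s=y\in P$.

We check that $s$ is a rounding of $x$. Let $s_i=c$. Then $x_i(c)>0$. Let $j$ be adjacent to $i$ with $x_j(c)\geq x_i(c)$. If both nodes are flexible, then $(\{i,j\},c)$ is a link and $s_j=c$ by the second constraint. Otherwise $x_i(c)=1$ or $x_j(c)=1$. In both cases $x_j(c)=1$, and $s_j=c$ by the first constraint.
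\end{proof}

Conversely, an odd cycle can always be used to destroy the equilibria.

\begin{lemma}\label{lem:converse}
\begin{enumerate}[(a)]
\item If $(G,A)$ has a directed odd cycle, then some coordination game on $(G,A)$ has no Nash equilibrium.
\item If $G$ is undirected and $(G,A)$ has an odd cycle, then some coordination game on $(G,A)$ with symmetric weights has no strong equilibrium.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the cycle be $1\to2\to\dots\to k\to1$, with indices taken modulo $k$. Let $c_i$ be the colour of its link between $i$ and $i+1$. If $i$ is a turn, put $d_i=c_i$. Otherwise let $d_i$ be any colour in $A(i)\setminus\{c_{i-1}\}$. The set $B_i=\{c_{i-1},d_i\}$ has two elements and contains $c_i$.

Say that $i$ \emph{obeys} in a colouring $s$ if
\[
s_i=\begin{cases}c_{i-1}&\text{when } s_{i-1}=c_{i-1},\\ d_i&\text{otherwise.}\end{cases}
\]
If $i$ obeys, then $[s_i=c_i]$ differs from $[s_{i-1}=c_{i-1}]$ exactly when $i$ is a turn. The number of turns is odd, so in every colouring some node of the cycle does not obey. Below, all weights and bonuses that are not mentioned are $0$.

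\medskip\noindent
(a) Put $w_{i-1\to i}=2$, $\beta(i,c_{i-1})=3$ and $\beta(i,d_i)=4$. For each node of the cycle, obeying is the unique best response. So there is no Nash equilibrium.

\medskip\noindent
(b) An odd cycle has at least three colours, so the sets $B_i$ are not all equal. We may thus assume that $B_1\neq B_2$. Then $B_1=\{c_1,b\}$ for some $b\notin B_2$.

For $1\leq i\leq k$ give both edges between $i$ and $i+1$ the weight $w_i=4^{k+1-i}$. Write $w_0=w_k=4$ and $R=2w_1$. Put
\[
\beta(i,c_{i-1})=R,\qquad \beta(i,d_i)=R+w_{i-1}/2,
\]
and then give node $1$ an extra bonus of $w_1$ for the colour $b$.

Suppose that $s$ is a strong equilibrium. A colour outside $B_i$ yields node $i$ at most $w_{i-1}+w_i<R$. So $s_i\in B_i$ for all $i$. For $i\geq 2$ we have $w_i<w_{i-1}/2$, so obeying is the unique best response of $i$, whatever the colour of $i+1$. Hence the nodes $2,\dots,k$ obey and node $1$ does not.

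For $c\in B_1$, let $g(c)$ be the bonus of node $1$ for $c$, without the extra bonus, plus $w_k[s_k=c]$. The colour that node $1$ would choose by obeying has a strictly larger value of $g$ than the other one. Since node $2$ obeys and $b\notin B_2$, we have $p_1(s)=g(s_1)+w_1$.

If $s_1=c_1$, then node $1$ can switch to $b$ and obtain $g(b)+w_1>p_1(s)$. If $s_1=b$, then $s_2=d_2$, and we let the nodes $1$ and $2$ switch together to $c_1$. Since $k\geq3$, node $1$ obtains $g(c_1)+w_1>p_1(s)$. The payoff of node $2$ rises from at most $R+w_1/2+w_2$ to at least $R+w_1$. In both cases we have a profitable deviation, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:fractional} and~\ref{lem:rounding} show that (i) implies (ii). Clearly (ii) implies (iii) and (iv). In an undirected graph every cycle is directed. So by Lemma~\ref{lem:converse} each of (iii) and (iv) implies (i).
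\end{proof}

The theorem remains true if all weights are required to be positive. In the games of Lemma~\ref{lem:converse}, multiply all weights and bonuses by $|V|$ and then replace the zero weights by $1$. Every profitable deviation remains profitable.

By Example~\ref{exa:classes}, Theorem~\ref{thm:main} yields strong equilibria for two colours and for forests, as well as stable marriages. On complete graphs the monotone games are group formation games with positive externalities, of the kind studied in \cite{KLW97}, in which the players have individual sets of alternatives. For them the condition takes a simple form. The \bfe{incidence graph} of $A$ is the bipartite graph that joins each node to its colours.

\begin{corollary}
Let $G$ be complete. Then all monotone games on $(G,A)$ have a Nash equilibrium iff all of them have a strong equilibrium iff the length of every cycle in the incidence graph of $A$ is divisible by $4$.
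\end{corollary}

\begin{proof}
A cycle of length $2k$ in the incidence graph, with $k$ odd, gives a cycle of $(G,A)$ with $k$ turns. Conversely, take a shortest odd cycle of $(G,A)$ and number its nodes consecutively. All of them are turns, since in a complete graph any other node could be skipped. Suppose that the links on $\{i,i+1\}$ and $\{j,j+1\}$ have the same colour. Replace them by the links of this colour on $\{i+1,j\}$ and $\{j+1,i\}$. This yields two shorter cycles in which all nodes are turns, and one of them is odd. So all colours of the cycle are distinct, and it gives a cycle of length $2k$ in the incidence graph with $k$ odd. Now apply Theorem~\ref{thm:main}.
\end{proof}

The incidence matrices that arise here are the $0/1$ members of a class of totally unimodular matrices studied by Yannakakis \cite{Yan85}.

When the directions of the edges are prescribed, some odd cycles are harmless. Let $G^A$ be the subgraph of $G$ formed by the flexible nodes and those edges between them whose endpoints have a common colour. We abbreviate `strongly connected component' to SCC. The following result includes the existence theorem for DAGs from \cite{ASW16}, and uses the same decomposition as that paper.

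\begin{theorem}\label{thm:scc}
Let $G$ be a directed graph. If no odd cycle of $(G,A)$ lies within one SCC of $G^A$, then every monotone game on $(G,A)$ has a strong equilibrium.
\end{theorem}

\begin{proof}
List the SCCs of $G^A$ as $V_1,\dots,V_m$ in a topological order. The nodes that are not flexible have fixed colours. So the payoffs in $V_h$ depend only on the choices made in $V_1\cup\dots\cup V_h$. Once $V_1,\dots,V_{h-1}$ are coloured, the nodes of $V_h$ play a monotone game without odd cycles. By Lemmas~\ref{lem:fractional} and~\ref{lem:rounding} it has a strong equilibrium, which we use to colour $V_h$.

Suppose that a coalition $K$ can profitably deviate from the resulting colouring. Let $V_h$ be the first SCC that meets $K$. Then $K\cap V_h$ can profitably deviate in the game on $V_h$, a contradiction.
\end{proof}

If each node has at most two colours, this condition is also necessary. The total number of colours is not restricted. For Nash equilibria, the sufficiency part of the next result also follows from the fixed point theorem for Boolean networks mentioned in the introduction.

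\begin{corollary}\label{cor:two}
Let $G$ be a directed graph and let $|A(i)|\leq2$ for all $i$. Then every coordination game on $(G,A)$ has a Nash equilibrium iff every monotone game on $(G,A)$ has a strong equilibrium iff $(G,A)$ has no directed odd cycle.
\end{corollary}

\begin{proof}
Assume that there is no directed odd cycle. By Lemma~\ref{lem:converse}(a) and Theorem~\ref{thm:scc} it suffices to show that every cycle within an SCC of $G^A$ is even.

For each flexible node $i$ fix a bijection $\ell_i:A(i)\to\mathbb Z_2$. Give the link $(\{i,j\},c)$ the sign $\ell_i(c)+\ell_j(c)$. Parallel links have equal signs, so each edge of $G^A$ receives a sign. The sum of the signs along a cycle is its number of turns modulo $2$. Hence every directed cycle of $G^A$, and so every closed directed walk, has sum $0$.

It follows that within an SCC each edge $i\to j$ can be traversed backwards by a directed path from $j$ to $i$ whose sum is the sign of this edge. So every cycle within an SCC has the same sum as some closed directed walk, and is therefore even.
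\end{proof}

\section{Complexity issues}\label{sec:complexity}

We now ask how hard it is to decide whether an equilibrium is guaranteed. It matters here that the nodes of a cycle are distinct. A closed walk with an odd number of colour changes need not contain an odd cycle, as Example~\ref{exa:classes}(b) shows. Still, the condition can be tested efficiently. The last step of the proof is a standard argument about signed graphs, see \cite{Zas81}.

\begin{theorem}\label{thm:recognition}
One can decide in polynomial time whether $(G,A)$ has an odd cycle. Hence the conditions of Theorem~\ref{thm:main}, Theorem~\ref{thm:scc} and Corollary~\ref{cor:two} can be tested in polynomial time.
\end{theorem}

\begin{proof}
We work in the multigraph of links. A \emph{theta} consists of two nodes, called its ends, and three paths between them that share no links and no inner nodes. An end is \emph{rainbow} if its three links in the theta have three different colours. A theta is \emph{bad} if exactly one of its ends is rainbow.

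Add up the numbers of turns of the three cycles of a theta. An inner node contributes $0$ or $2$. An end contributes $3$ if it is rainbow, and $0$ or $2$ otherwise. So the sum is odd exactly when the theta is bad. In particular, a bad theta contains an odd cycle.

To search for a bad theta, go through all pairs of nodes and all choices of three links at each of them such that exactly one of the two triples has three colours. Delete the other links at these two nodes. Then test by a maximum flow computation whether the required three paths exist. This takes polynomial time.

Suppose that there is no bad theta. Fix a spanning forest and check its fundamental cycles, that is, the cycles with exactly one link outside the forest. We claim that if all of them are even, then so is every cycle $C$. We use induction on the number of links of $C$ outside the forest.

If there are at least two such links, their removal splits $C$ into at least two pieces, all in one tree of the forest. A shortest forest path between two different pieces forms a theta with $C$. The other two cycles of this theta have fewer links outside the forest, so they are even. The theta is not bad, so $C$ is even.

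For Theorem~\ref{thm:scc} and Corollary~\ref{cor:two} we apply this test to each SCC of $G^A$.
\end{proof}

In view of Theorem~\ref{thm:main} and Corollary~\ref{cor:two}, one might expect directed odd cycles to be the only obstruction on all directed graphs. The next theorem shows that this is false, and that no polynomial-time test exists in general unless $\mathrm P=\mathrm{NP}$. As in \cite{ASW16}, we call $(G,A)$ a \bfe{coloured DAG} if for each colour the nodes that have it induce an acyclic subgraph.

\begin{theorem}\label{thm:hard}
Given a directed graph $G$ and a colour assignment $A$, it is coNP-hard to decide whether every coordination game on $(G,A)$ has a Nash equilibrium. This holds even for coloured DAGs that have no directed odd cycle and at most three colours per node. The same is true for strong equilibria.
\end{theorem}

\begin{proof}
Let $D$ be a directed graph without self loops, with distinct nodes $u_1,v_1,u_2,v_2$. A \emph{linkage} is a pair of node-disjoint directed paths, from $u_1$ to $v_1$ and from $u_2$ to $v_2$. Deciding whether a linkage exists is NP-complete \cite{FHW80}. We construct $(G,A)$ so that some coordination game on it has no Nash equilibrium iff $D$ has a linkage.

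The \emph{main nodes} are the nodes of $D$ and four new nodes, which form the \emph{pairs} $(g_1,g_2)$ and $(h_1,h_2)$. The two nodes of a pair are \emph{partners}. Each node of $D$ has two colours, $\on$ and $\off$. Each new node has three colours, $a$, $b$ and $e$. Every main node has its own copies of these colours, so the colour sets of the main nodes are disjoint.

Let $i\neq j$ be main nodes, $c\in A(i)$ and $d\in A(j)$. A \emph{wire} from $(i,c)$ to $(j,d)$ is a path $i\to m\to m'\to j$ through two fresh nodes. Their colour sets are $A(m)=\{c,f\}$ and $A(m')=\{f,d\}$, where $f$ is a fresh colour. In a colouring $s$, the \emph{signal} of this wire is $[s_i=c]$. We add a wire
\begin{itemize}
\item from $(i,\on)$ to $(j,\on)$ for each edge $i\to j$ of $D$,
\item from $(i,e)$ to $(j,a)$ for each node $i$ of a pair, where $j$ is its partner,
\item from $(g_r,a)$ to $(u_r,\on)$, from $(v_r,\on)$ to $(h_r,b)$, and from $(h_r,a)$ to $(g_{3-r},b)$, for $r=1,2$.
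\end{itemize}
For a node $i$ of a pair, its \emph{input} is the signal of the wire into $(i,b)$ and its \emph{output} is $[s_i=a]$. The input and the output of a pair are the corresponding vectors in $\{0,1\}^2$.

Each colour induces an oriented star, so $(G,A)$ is a coloured DAG. In such a graph every Nash equilibrium is strong, as observed in \cite[Lemma 2]{SW16}. Indeed, among the players who profitably deviate to one colour, some player has no neighbour in this group, and he could deviate alone. So it suffices to consider Nash equilibria.

Next we check that there is no directed odd cycle. The endpoints of each edge have exactly one common colour. On a directed cycle each wire contributes two turns and the nodes of $D$ contribute none. The cycle formed by the two wires within a pair has six turns. Any other directed cycle can enter a pair only in a colour $b$. It then leaves in a colour $a$, either at once or through the partner. Each such passage has exactly one turn at a main node. The passages alternate between the two pairs, so their number is even.

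\medskip\noindent
\emph{Suppose that $D$ has a linkage.} In each wire give the first two edges weight $2$. Give $m$ the bonus $1$ for $f$ and give $m'$ the bonus $1$ for $d$. In a Nash equilibrium $m'$ then chooses $d$ exactly when the signal is $1$.

Give each node of $D$ the bonus $1$ for $\off$. The last edge of a wire into a node of $D$ gets weight $2$ if the wire comes from $g_1$ or $g_2$ or belongs to the linkage, and weight $0$ otherwise. In a Nash equilibrium the input of $h_r$ then equals the output of $g_r$.

Finally, give each node of a pair the bonus $1$ for $e$. The last edges of the wires into its colours $b$ and $a$ get the weights $2$ and $3$, respectively. All remaining bonuses are $0$. The unique best response of such a node is $a$ if its partner chooses $e$. Otherwise it is $b$ on input $1$ and $e$ on input $0$.

Consider a Nash equilibrium. In each pair at most one node chooses $a$. Hence each pair has a node with input $0$. This node chooses $a$ or $e$, and in the latter case its partner chooses $a$. So exactly one node of each pair chooses $a$. A node with input $1$ does not choose $e$, so its partner does not choose $a$, and hence it chooses $a$ itself. Now if $g_r$ chooses $a$, then so does $h_r$, and then so does $g_{3-r}$. This contradiction shows that there is no Nash equilibrium.

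\medskip\noindent
\emph{Suppose that $D$ has no linkage.} Take arbitrary weights and bonuses. For each node fix an order of its colours, and call its first best response in this order its \emph{response}. We look for a colouring in which every node chooses its response.

Let the inner nodes of the wires always choose their responses. Then in each wire $[s_{m'}=d]$ is a non-decreasing function of the signal. So the payoff of a main node $j$ for a colour $d$ is a non-decreasing function of the signals of the wires into $(j,d)$, and depends on nothing else.

\smallskip\noindent
\emph{Step 1: the nodes of $D$.} Fix the output $z$ of $(g_1,g_2)$. Start with all nodes of $D$ at $\off$. As long as the response of some node at $\off$ is $\on$, switch it. At the end all nodes of $D$ choose their responses. The final set $L(z)$ of nodes at $\on$ is the least fixed point of a monotone map, and it grows with $z$. So the resulting input $F(z)=([v_1\in L(z)],[v_2\in L(z)])$ of $(h_1,h_2)$ is non-decreasing in $z$. We claim that
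\begin{equation}\label{eq:unit}
F(z)\neq z\quad\text{for some } z\in\{(1,0),(0,1)\}.
\end{equation}

Let $j\in L(1,0)\setminus L(0,1)$. When $j$ was switched in the process for $(1,0)$, some wire into $j$ had signal $1$, although its signal is $0$ at the end of the process for $(0,1)$. So either $j=u_1$, or this wire comes from a node of $L(1,0)\setminus L(0,1)$ that was switched earlier. Hence $j$ is reachable from $u_1$ within $L(1,0)\setminus L(0,1)$. Symmetrically, each node of $L(0,1)\setminus L(1,0)$ is reachable from $u_2$ within that set. If \eqref{eq:unit} failed, these two disjoint sets would contain $v_1$ and $v_2$, respectively, and we would have a linkage.

\smallskip\noindent
\emph{Step 2: a single pair.} A \emph{state} of a pair at an input $q$ is a choice of colours for its two nodes in which both choose their responses. A state always exists. Indeed, whether a node responds with $e$ is a non-increasing function of whether its partner chooses $e$, and the composition of two such functions has a fixed point in $\{0,1\}$. Moreover,
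\begin{equation}\label{eq:continue}
\text{if $q'\leq q$ and some state at $q$ has output $z$, then some state at $q'$ has output $z'\geq z$.}
\end{equation}

To prove \eqref{eq:continue}, lower the input of one node $i$ from $1$ to $0$. Let $i$ update to its response, and then let its partner do so. Node $i$ can move only if it had chosen $b$. If it moves to $a$, its partner is not affected. If it moves to $e$, its partner stays or moves to $a$. This does not raise the payoff of $i$ for $a$, so $e$ remains the response of $i$. In all cases we reach a state and no node abandons $a$.

Call a pair \emph{regular} if one can select a state at each input so that the output is a non-increasing function of the input. We claim that a pair that is not regular has
\begin{enumerate}[(P1)]
\item a state with output $(0,0)$ at the input $(1,1)$, and
\item for each unit vector $z$, states with output $z$ at both inputs $z$ and $(0,0)$.
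\end{enumerate}

Take a state $\sigma$ at $(1,1)$, with output $o$. The above procedure yields states at $(1,0)$ and $(0,1)$, with outputs $o^1\geq o$ and $o^2\geq o$, respectively. As the pair is not regular, no state at $(0,0)$ has an output that is at least $o^1$ and at least $o^2$. By \eqref{eq:continue}, $o^1$ and $o^2$ are therefore incomparable. So they are the two unit vectors and $o=(0,0)$. No state at $(0,0)$ has output $(1,1)$, so by \eqref{eq:continue} both $o^1$ and $o^2$ occur as outputs at $(0,0)$.

It remains to exclude the case $o^1=(0,1)$, $o^2=(1,0)$. In this case each node moves to $a$ when its own input is lowered in $\sigma$. So both nodes choose $b$ in $\sigma$, and each of them responds with $a$ when its input is $0$ and its partner does not choose $e$. But then $(a,a)$ is a state at $(0,0)$ with output $(1,1)$, a contradiction.

\smallskip\noindent
\emph{Step 3: both pairs.} Write $\bar z$ for the vector $z$ with its coordinates exchanged. It suffices to find states of the two pairs such that, if $(g_1,g_2)$ has output $z$ and $(h_1,h_2)$ has output $y$, then these are states at the inputs $\bar y$ and $F(z)$, respectively.

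Suppose that one pair is regular, and fix its selection of states. The input required for the other pair is then a non-increasing function $\Phi$ of its own output. Start with a state of that pair at $q^0=(1,1)$, with output $z^0$. Given a state at $q^t$ with output $z^t$, put $q^{t+1}=\Phi(z^t)$. By induction $q^{t+1}\leq q^t$, so \eqref{eq:continue} gives a state at $q^{t+1}$ with output $z^{t+1}\geq z^t$. Eventually $q^{t+1}=q^t$, and we have the required states.

Suppose now that neither pair is regular, and take $z$ as in \eqref{eq:unit}. If $F(z)$ is $\bar z$ or $(0,0)$, then by (P2) the pair $(h_1,h_2)$ has a state at $F(z)$ with output $y=\bar z$. If $F(z)=(1,1)$, then by (P1) it has one with output $y=(0,0)$. So $\bar y$ is $z$ or $(0,0)$. By (P2) the pair $(g_1,g_2)$ has a state at $\bar y$ with output $z$. Hence the game has a Nash equilibrium.
\end{proof}

\section{Conclusions}\label{sec:conc}

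We determined when an undirected graph with a colour assignment guarantees an equilibrium for all bonuses and all, possibly asymmetric, weights. The answer is the same for Nash and for strong equilibria, and the same for additive and for general monotone payoffs. For prescribed edge directions we obtained a sufficient condition that is exact with at most two colours per node, and we showed that the problem is coNP-hard with three.

Several questions remain open. The first is whether a strong equilibrium of a coordination game without odd cycles can be found in polynomial time. The rounding in Lemma~\ref{lem:rounding} only requires a vertex of a polytope with polynomially many constraints, so the difficulty lies in Lemma~\ref{lem:fractional}. The second is whether these games are c-weakly acyclic, that is, whether a strong equilibrium can be reached from every colouring by profitable deviations. For two colours this was proved in \cite{ASW16}. The third is whether the problem in Theorem~\ref{thm:hard} belongs to coNP.

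Finally, with unit weights some odd cycles are harmless, as the results of \cite{ASW16} on simple cycles and complete graphs show. Lemma~\ref{lem:fractional} holds for all graphs, so it may also be of use in that setting.

\end{document}
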